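\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\ba}{\overline{\alpha}}
\newcommand{\br}[1]{\langle #1 \rangle}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[EIV regression with dependent repeated measurements]{Optimal confidence bands for errors-in-variables regression with dependent repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to logarithmic factors, how narrow a uniform confidence band for a regression function can be when the predictor is measured twice, the two errors may be dependent, and the second error is symmetric given the first. Kato and Sasaki treat this model by averaging the measurements, which adds together the degrees of ill-posedness of the two errors. We show that under their assumptions this loss is unavoidable, even at a law with independent Laplace errors. We then find the minimax exponent when the characteristic function of the predictor decays at most polynomially, with zeros allowed. In that case the rate of averaging can be improved by a power of the sample size. The exponent has two regimes, and in one of them it is attained by discounting the units whose two measurements disagree. A single band, valid without any lower bound on that characteristic function, attains all of these exponents.
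\end{abstract}

\maketitle

\section{Introduction}

Consider the errors-in-variables (EIV) regression model with two measurements
\begin{equation}
\Ep[Y \mid X,U^{(1)},U^{(2)}]=g(X), \quad W^{(k)}=X+U^{(k)}, \quad (U^{(1)},U^{(2)}) \stackrel{d}{=} (U^{(1)},-U^{(2)}), \label{eq:model}
\end{equation}
where the pair $(U^{(1)},U^{(2)})$ is independent of $X$ and has an unknown law. The data are $n$ independent copies of $(Y,W^{(1)},W^{(2)})$. The two errors may be dependent and may have different distributions. This is the repeated measurement setting of \citet[Example 2.1]{KS19}, who pass to
\[
W=\frac{W^{(1)}+W^{(2)}}{2}=X+U, \qquad \eta=\frac{W^{(1)}-W^{(2)}}{2}.
\]
Since $\eta \stackrel{d}{=} U$, the differences form a sample from the error law of the average, and deconvolution of $W$ yields a confidence band for $g$.

This reduction has a cost. Suppose that the characteristic function of $U^{(k)}$ decays like $|t|^{-\alpha_k}$, and put
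\[
\alpha=\alpha_1\wedge\alpha_2, \qquad \ba=\alpha_1+\alpha_2 .
\]
If the error law were known, the better measurement alone would give the rate $n^{-\beta/(2\beta+2\alpha+1)}$ under smoothness $\beta$ \citep{FT93}. With independent errors the average has an error of order $\ba$, and the rate drops to $n^{-\beta/(2\beta+2\ba+1)}$. Here and in the rest of the introduction we ignore logarithms. The effect is visible in the simulation designs of \citet{KS19}: Laplace errors have order $2$ in their Model 1, but order $4$ once they are averaged in their Model 2. We ask whether this loss is due to averaging or to the model.

Our first answer is that it is due to the model. Any band that is uniformly valid under the assumptions of \citet{KS19} is as wide as theirs. This already holds at one fixed law, namely their Model 2 with $g=0$.

Our second answer describes what can be recovered when the characteristic function $\varphi_X$ of the predictor is not too small. Suppose that $|\varphi_X(t)|$ reaches the level $c|t|^{-\gamma}$ somewhere in every unit interval, where $\gamma>\beta+1$. For $\alpha_1,\alpha_2>3/2$ and a bivariate form of ordinary smoothness, we show that the minimax rate in the supremum norm and the optimal width of a band are both $n^{-\beta/D(\gamma)}$, where
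\begin{equation}
D(\gamma)=\min\left\{\,2\gamma+2\alpha+1,\ \ 2\beta+2\ba+1-\frac{\beta+1}{\gamma}\,\right\}. \label{eq:D}
\end{equation}
Thus the rate of averaging, which corresponds to $\gamma=\infty$, can be improved for every finite $\gamma$. The known-error rate is never recovered in this range, since $D(\gamma)>2\beta+2\alpha+3$. For Laplace errors and $\beta=2$, the exponent $\beta/D(\gamma)$ is $2/13$ at $\gamma=\infty$, is $8/49$ at $\gamma=4$, and tends to $2/11$ as $\gamma\downarrow3$, whereas the known-error exponent is $2/9$. Our band does not require knowledge of $\gamma$, and it remains valid when no such $\gamma$ exists.

\subsection{Related Literature}

Optimal rates with a known error law are due to \citet{Fa91} and \citet{FT93}. \citet{Ne97} and \citet{Jo09} give lower bounds when the error law is learned from a separate sample. Our lower bound borrows Neumann's idea of moving a convolution factor between the signal and the error. In (\ref{eq:model}) the joint law of the two measurements is observed, and the factor has to be moved in a way that preserves conditional symmetry. The cost of doing so produces both terms in (\ref{eq:D}).

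With repeated measurements whose errors are independent, identically distributed and symmetric, \citet{DHM08} show that the known-error rate is attainable for sufficiently smooth targets. That averaging can make an error smoother, and so slow down a deconvolution estimator, is well known; see \citet{DM08} on averaged replicates. A second line of work rests on the identity of \citet{Ko67}. It includes \citet{LV98}, \citet{CK15} and \citet{KO22} for densities, and \citet{Sc04} for regression, where dependence between the errors is allowed. These papers give upper bounds under the assumption that $\varphi_X$ has no zeros. Zeros are allowed in the identification results of \citet{EW12} and in the density bands of \citet{KSU21}. \citet{CGL24} obtain logarithmic minimax rates when the errors are independent and otherwise nearly unrestricted.

The closest papers to ours are \citet{KS19}, its companion \citet{KS18} on densities, and \citet{Sc04}. Kato and Sasaki regard their approach and Schennach's as complementary. We show that they are the two extreme members of one family of identities. A version of Schennach's construction that steps over the zeros of $\varphi_X$ is optimal for small $\gamma$, averaging is optimal for $\gamma=\infty$, and a third estimator is optimal in between. We know of no earlier lower bound for (\ref{eq:model}) that reflects the unknown dependence between the errors.

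\subsection{Notations and Organization}

We write $\|f\|_I=\sup_{x\in I}|f(x)|$, $\br{z}=1+|z|$ and $\ell=\log n$. The Fourier transform of $f$ is $\int e^{itx}f(x)dx$. The H\"older class $\Sigma(\beta,C)$ consists of the functions with $|f^{(k)}(x)-f^{(k)}(y)|\le C|x-y|^{\beta-k}$ on $\R$, where $k$ is the integer with $k<\beta\le k+1$. A band is \emph{honest at level $1-\tau$} over a class of laws if its smallest probability, over the class, of covering $g$ on $I$ has limit inferior at least $1-\tau$.

Section \ref{sec:method} constructs the band, Section \ref{sec:main} states the upper and lower bounds, and Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{A family of deconvolution identities}

The symmetry in (\ref{eq:model}) says exactly that $(U,\eta)$ is exchangeable. Equivalently, $\phi(a,b)=\Ep[e^{i(aU+b\eta)}]$ is a symmetric function. With $\psi_X(a)=\Ep[g(X)e^{iaX}]$, the data identify
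\[
\Phi(a,b)=\Ep[e^{i(aW+b\eta)}]=\varphi_X(a)\phi(a,b), \qquad \Psi(a,b)=\Ep[Ye^{i(aW+b\eta)}]=\psi_X(a)\phi(a,b).
\]
Hence, whenever $\Phi(b,a)\neq0$,
\begin{equation}
\varphi_X(a)=\varphi_X(b)\frac{\Phi(a,b)}{\Phi(b,a)}, \qquad \psi_X(a)=\varphi_X(b)\frac{\Psi(a,b)}{\Phi(b,a)}. \label{eq:identity}
\end{equation}
We call $b$ an \emph{anchor}. The anchor $b=0$ gives the estimator of \citet{KS19}. Letting $b\to a$ gives the differential equation used by \citet{Sc04}.

\subsection{Motivation for our approach}

The following calculations are heuristic. For independent errors, $|\phi|$ is of the order
\[
\omega(a,b)=\br{a+b}^{-\alpha_1}\br{a-b}^{-\alpha_2}.
\]
Let $\varsigma=1$ if $\alpha_1\le\alpha_2$, and $\varsigma=-1$ otherwise. At a frequency $a\approx N$, the size of $\phi$ is $N^{-\ba}$ for anchors near zero and $N^{-\alpha}$ for anchors near $\varsigma a$. The latter anchors carry a stronger signal, but $\varphi_X$ is unknown there.

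One option is to reach such an anchor from zero by about $N$ short steps. Each step has relative error $N^{\gamma+\alpha}n^{-1/2}$, and these errors add up like a random walk. The total stays small while $N^{2\gamma+2\alpha+1}\ll n$. This is the first term in (\ref{eq:D}).

The other option is to pool $K$ anchors $b_0,\dots,b_{K-1}$ in $[0,K]$. Averaging $\Psi(a,b_k)$ over $k$ gives each unit the weight $K^{-1}\sum_k e^{ib_k\eta}$. This weight is close to one when $|\eta|\ll1/K$ and has mean square $O(1/K)$, so it discounts most units whose measurements disagree. For $K\ll N$ the signal keeps its size, and the noise in the estimate of $g$ falls to $N^{\ba+1/2}(nK)^{-1/2}$. In exchange we must divide by $\varphi_X(b_k)$. After smoothing over $a$, this causes a relative error $N^{\ba-1/2}K^{\gamma-1/2}n^{-1/2}$ in a component of size $N^{-\beta}$. The two errors balance at $K=N^{(\beta+1)/\gamma}$, which gives the second term in (\ref{eq:D}).

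\subsection{Construction of confidence bands}

Let $\alpha_1,\alpha_2>3/2$ and $\beta>1/2$. For $\gamma\in(\beta+1,\infty]$, put $\vartheta=(\beta+1)/\gamma$. The first term of (\ref{eq:D}) minus the second is increasing in $\gamma$, and equals $3-2(\alpha_1\vee\alpha_2)<0$ at $\gamma=\beta+1$. So there is $\gamma_*>\beta+1$ such that the first term is the minimum if and only if $\gamma\le\gamma_*$.

Split the sample into four folds of size $\lfloor n/4\rfloor$, and let $\hat\Phi_r,\hat\Psi_r$ be the empirical versions of $\Phi,\Psi$ on fold $r$. Put $b_0=0$. For $k\ge1$, let $b_k$ be the smallest maximizer of $|\hat\Phi_1(b,\varsigma b)|$ over $[k,k+1]$. With $\hat Q(a,b)=\hat\Phi_2(a,b)/\hat\Phi_2(b,a)$, define
\[
\hat\varphi(b_k)=\prod_{j=1}^{k}\hat Q(b_j,\varsigma b_j)\hat Q(\varsigma b_j,b_{j-1}), \qquad \hat\varphi(-b_k)=\overline{\hat\varphi(b_k)}.
\]
Fix a smooth probability density $V$ supported in $[-1,1]$, and let $V_L=L^{-1}V(\cdot/L)$. For $a\ge0$, the \emph{averaged}, \emph{chained} and \emph{pooled} estimators of $\psi_X(a)$ are
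\begin{gather*}
\hat\psi^{A}(a)=\frac{\hat\Psi_4(a,0)}{\hat\Phi_3(0,a)}, \qquad
\hat\psi^{C}(a)=\hat\varphi(\varsigma b_k)\frac{\hat\Psi_4(a,\varsigma b_k)}{\hat\Phi_3(\varsigma b_k,a)} \quad \text{with } k=\lfloor a\rfloor,\\
\hat\psi^{P}_{K,L}(a)=\frac{1}{K\hat H(a)}\sum_{k<K}\hat\Psi_4(a,b_k), \qquad
\hat H(a)=\frac1K\sum_{k<K}\frac{1}{\hat\varphi(b_k)}\int\hat\Phi_3(b_k,t)V_L(a-t)dt .
\end{gather*}

For a given $\gamma$, let $M=M(\gamma)$ be the largest power of two not exceeding $n^{1/D(\gamma)}/\ell$. For each $N=1,2,4,\dots,M$ we choose an estimator $\hat\psi_N$ as follows.
\begin{itemize}
\item If $\gamma\le\gamma_*$, take $\hat\psi_1=\hat\psi^A$, and $\hat\psi_N=\hat\psi^C$ for $N\ge2$. Put $T(\gamma)=2M+1$.
\item If $\gamma>\gamma_*$, let $K_N=\lfloor M^{\vartheta}(N/M)^{2\ba}\rfloor$ and $d_N=(N/M)^{3\beta}/\ell$. Take $\hat\psi_N=\hat\psi^P_{K_N,Nd_N}$ if $K_N\ge2$, and $\hat\psi_N=\hat\psi^A$ otherwise. Put $T(\gamma)=\lfloor M^\vartheta\rfloor$.
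\end{itemize}
Only anchors with $k<T(\gamma)$ are used, and for $\gamma=\infty$ only $\hat\psi^A$ is used.

Fix a smooth even function $\Lambda:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Delta_1=\Lambda$ and $\Delta_N(a)=\Lambda(a/N)-\Lambda(2a/N)$ for $N\ge2$. Define
\[
\hat\mu(x)=\frac1\pi\,\mathrm{Re}\sum_{N}\int_0^\infty e^{-iax}\Delta_N(a)\hat\psi_N(a)da .
\]
Let $\hat f_X$ be the same statistic with $Y$ replaced by $1$, and let $\hat g_\gamma=\hat\mu/\hat f_X$. We set $\hat g_\gamma=0$ if any of these expressions is undefined.

Finally, call a finite $\gamma$ \emph{admissible} if
\begin{equation}
|\hat\Phi_1(b_k,\varsigma b_k)|\ge(1+k)^{-\gamma-\alpha}/\ell \quad \text{for all } k<T(\gamma). \label{eq:admissible}
\end{equation}
Let $\hat\gamma$ be the smallest admissible point of $\{\beta+1+j/\ell:1\le j\le\ell^2\}$, with $\hat\gamma=\infty$ if there is none. Our estimator is $\hat g=\hat g_{\hat\gamma}$, and our band is
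\begin{equation}
\hat\mC(x)=\left[\hat g(x)\pm\ell\,M(\hat\gamma)^{-\beta}\right], \quad x\in I. \label{eq:band}
\end{equation}

\section{Main results}\label{sec:main}

Fix $\alpha_1,\alpha_2>3/2$, $\beta>1/2$, $C_1>1$ and a compact interval $I$. After a translation we may take $0\in I$.

\begin{assumption}\label{as:main}
Model (\ref{eq:model}) holds, together with the conditions below.
\begin{enumerate}
\item[(i)] $\Ep[e^{|Y|/C_1}\mid X,U^{(1)},U^{(2)}]\le2$, $\Ep[e^{|X|/C_1}]\le2$, and $\Ep|U^{(k)}|\le C_1$ for $k=1,2$.
\item[(ii)] $X$ has a density $f_X$, both $f_X$ and $gf_X$ lie in $\Sigma(\beta,C_1)$, and $f_X\ge1/C_1$ on $I$.
\item[(iii)] $C_1^{-1}\omega(a,b)\le|\phi(a,b)|\le C_1\omega(a,b)$ for all $a,b$.
\item[(iv)] If $|a|\ge1$ and $|b|\le|a|/C_1$, then $|\partial_a\phi(a,b)|\le C_1|a|^{-\ba-1}$ and $|\phi(a,b)/\phi(a,0)-1|\le1/2$.
\end{enumerate}
\end{assumption}

Let $\mP_\infty$ be the class of laws satisfying Assumption \ref{as:main}. For finite $\gamma>\beta+1$, let $\mP_\gamma$ be the subclass on which
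\begin{equation}
\max_{t\in[k,k+1]}|\varphi_X(t)|\ge C_1^{-1}(1+k)^{-\gamma}, \quad k=0,1,2,\dots \label{eq:design}
\end{equation}
Let $\mP_{\mathrm{av}}\supset\mP_\infty$ be the class obtained by imposing (iii) and (iv) only at $b=0$.

Condition (i) is stronger than the moment conditions of \citet{KS19}, and Condition (ii) is their smoothness condition. At $b=0$, Conditions (iii) and (iv) are their ordinary smoothness condition for the averaged error $U$, with order $\ba$. So $\mP_{\mathrm{av}}$ is a uniform version of their model.

For $C_1$ large, the full Conditions (iii) and (iv) hold for independent errors whose characteristic functions are of exact order $\br{t}^{-\alpha_k}$ with derivatives $O(\br{t}^{-\alpha_k-1})$. They also hold for dependent errors such as two independent Laplace variables multiplied by a common random scale that is bounded away from zero and infinity. Condition (\ref{eq:design}) permits zeros. For instance, it holds for a convolution of $\gamma$ uniform densities.

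We begin with the upper bound.

\begin{theorem}[Validity and width of the band]\label{thm:upper}
There is a constant $C$ such that, as $n\to\infty$,
\begin{equation}
\inf_{P\in\mP_\infty}P\left\{\|\hat g-g\|_I\le CM(\hat\gamma)^{-\beta}\right\}\to1, \label{eq:valid}
\end{equation}
and, for every $\gamma\in(\beta+1,\infty]$,
\begin{equation}
\inf_{P\in\mP_\gamma}P\left\{M(\hat\gamma)^{-\beta}\le Cn^{-\beta/D(\gamma)}(\log n)^{\beta}\right\}\to1. \label{eq:width}
\end{equation}
In particular, the band (\ref{eq:band}) is honest over $\mP_\infty$ at every level, and its width is $O_P\{n^{-\beta/D(\gamma)}(\log n)^{\beta+1}\}$ uniformly over $\mP_\gamma$.
\end{theorem}

The next theorem shows that these exponents cannot be improved, even by a procedure that knows $\gamma$. Put $r_n(\gamma)=n^{-\beta/D(\gamma)}$ for finite $\gamma$, and $r_n(\infty)=(n\sqrt{\log n})^{-\beta/D(\infty)}$.

\begin{theorem}[Lower bound]\label{thm:lower}
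Let $\gamma\in(\beta+1,\infty]$, and let $C_1$ be sufficiently large depending on $\alpha_1,\alpha_2,\beta,\gamma$ and $I$. For every $\delta>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde g}\sup_{P\in\mP_\gamma}P\{|\tilde g(0)-g(0)|\ge c\,r_n(\gamma)\}\ge1/2-\delta,
\]
where the infimum is over all estimators. Moreover, there are laws $P_n\in\mP_\gamma$ with independent errors such that every band $\mC$ that is honest at level $1-\tau$ over $\mP_\gamma$ satisfies
\[
\liminf_{n\to\infty}P_n\{\mathrm{length}\ \mC(0)\ge c\,r_n(\gamma)\}\ge1-2\tau-\delta .
\]
\end{theorem}

For the larger class $\mP_{\mathrm{av}}$, the lower bound holds at a single law. Let $q_s$ be the density with characteristic function $(1+t^2)^{-s/2}$, so that $q_2$ is the Laplace density. Let $P_*$ be the law under which $Y\sim N(0,1)$, $X\sim N(0,\sigma^2)$ with $\sigma\ge1$, $U^{(1)}\sim q_{\alpha_1}$ and $U^{(2)}\sim q_{\alpha_2}$ are independent.

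\begin{theorem}[Optimality of averaging]\label{thm:average}
Let $C_1$ be sufficiently large depending on $\alpha_1,\alpha_2,\beta,\sigma$ and $I$. For every $\delta>0$ there is $c>0$ such that every band $\mC$ that is honest at level $1-\tau$ over $\mP_{\mathrm{av}}$ satisfies
\[
\liminf_{n\to\infty}P_*\left\{\mathrm{length}\ \mC(0)\ge c\,(n\sqrt{\log n})^{-\beta/(2\beta+2\ba+1)}\right\}\ge1-2\tau-\delta .
\]
Conversely, the band (\ref{eq:band}) with $\hat\gamma$ replaced by $\infty$ is honest over $\mP_{\mathrm{av}}$, and it has this width up to a power of $\log n$.
\end{theorem}

\begin{remark}
The bootstrap band of \citet[Theorem 3.2]{KS19}, with logarithmic undersmoothing, also has this width up to a power of $\log n$. The two laws compared in the proof of Theorem \ref{thm:average} have the same $f_X$, so knowledge of the design density would not help. In both lower bounds, the ratio of the two joint error densities tends to one uniformly. A vanishing amount of dependence is therefore enough to cause the whole loss.
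\end{remark}

\begin{remark}[Adaptation]
Honest bands cannot in general adapt to unknown smoothness \citep{Lo97}, and ours takes $\beta,\alpha_1,\alpha_2$ as given. Adaptation to $\gamma$ is possible because (\ref{eq:design}) is a lower bound, which the data can certify through (\ref{eq:admissible}).
\end{remark}

\begin{remark}[Idea of the lower bound]
Multiply $\varphi_X$ and $\psi_X$ by $1+\lambda\rho(a)$, and try to imitate the change by multiplying $\phi$ by $1+\lambda R(a,b)$ instead. Exact imitation is impossible, because $R$ must be symmetric. With $w=|\varphi_X|^2+|\psi_X|^2$, the smallest squared $L^2$ discrepancy in $(\Phi,\Psi)$ is
\[
\frac{\lambda^2}{2}\iint|\phi(a,b)|^2\frac{w(a)w(b)}{w(a)+w(b)}\{\rho(a)-\rho(b)\}^2da\,db .
\]
This is the energy of $\rho$ in an electrical network on the frequencies, like those that arise in learning from pairwise comparisons \citep{HOS19}. Short edges give the first term of (\ref{eq:D}), and edges ending at low frequencies give the second.
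\end{remark}

\section{Conclusion}\label{sec:concl}

Under conditional symmetry and ordinary smoothness of the averaged error, the degrees of ill-posedness of two measurements add, and no band can undo this. A polynomial lower bound on $\varphi_X$ allows a partial recovery, whose extent is given by (\ref{eq:D}).

Several questions remain. Our upper and lower bounds differ by logarithmic factors. Our band is conservative and is designed to establish the rate, so a bootstrap calibration with exact coverage would be useful in practice. We have not treated errors of order at most $3/2$, or the range $\gamma\le\beta+1$. Finally, the pooled estimator uses Condition (iv), and we do not know whether the second term of (\ref{eq:D}) is attainable without it.

\appendix

\section{Proofs}

Throughout, $n$ is sufficiently large and $\varepsilon_n=(\ell/n)^{1/2}$. In Sections \ref{sec:tools} and \ref{sec:upper}, the constants in $\lesssim$ depend only on $\alpha_1,\alpha_2,\beta,C_1,I,\Lambda$ and $V$. The function $\omega$ is symmetric and satisfies
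\begin{equation}
\omega(z)\lesssim\br{z}^{-\alpha}, \qquad \int\omega(a,t)da\lesssim\br{t}^{-\alpha}, \qquad \omega(z+z')\lesssim\br{z'}^{\ba}\omega(z). \label{eq:omega}
\end{equation}

\subsection{Technical tools}\label{sec:tools}

\begin{lemma}[Concentration]\label{lem:conc}
Let $P\in\mP_\infty$ and $p>0$. Each of the following bounds holds with probability at least $1-n^{-p}$, with a constant that also depends on $p$.

(i) Let $t_k\in\R$ satisfy $|t_k-t_l|\ge|k-l|-1$, and let $h_k$ be finitely many bounded non-random functions whose supports have total length at most $n/\ell$. Then
\[
\Big|\sum_k\int h_k(a)(\hat\Psi_r-\Psi)(a,t_k)da\Big|\lesssim\varepsilon_n\Big(\sum_k\|h_k\|_2^2\Big)^{1/2}.
\]
The same holds with $\Phi$ in place of $\Psi$, and with the two arguments interchanged.

(ii) Let $z_k\in\R^2$ be at most $n/\ell$ points with $|z_k-z_l|\ge|k-l|-1$, and let $c_k$ be constants. Then $|\sum_kc_k(\hat\Phi_r-\Phi)(z_k)|\lesssim\varepsilon_n(\sum_k|c_k|^2)^{1/2}$.
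\end{lemma}

\begin{proof}
(i). Let $F=\sum_k\int h_k(a)e^{i(aW+t_k\eta)}da$ and $S^2=\sum_k\|h_k\|_2^2$. By Young's inequality, (\ref{eq:omega}) and $\alpha>1$,
\[
\Ep|F|^2=\sum_{k,l}\iint h_k(a)\overline{h_l(a')}\Phi(a-a',t_k-t_l)da\,da'\lesssim\sum_{k,l}\|h_k\|_2\|h_l\|_2\br{k-l}^{-\alpha}\lesssim S^2 .
\]
The Cauchy--Schwarz inequality gives $|F|\le(n/\ell)^{1/2}S$. By Condition (i), $\Ep|YF|^j\le2\,j!\,C_1^j\|F\|_\infty^{j-2}\Ep|F|^2$ for $j\ge2$. Bernstein's inequality now bounds the deviation by a multiple of $\varepsilon_nS+\|F\|_\infty\ell/n\le2\varepsilon_nS$. The variants follow by taking $Y=1$ and by the symmetry of $\omega$.

(ii). Apply the same argument to $F=\sum_kc_ke^{iz_k\cdot(W,\eta)}$, using $|\Phi(z_k-z_l)|\lesssim\br{k-l}^{-\alpha}$.
\end{proof}

We shall use Lemma \ref{lem:conc} conditionally on the earlier folds, and simultaneously over a parameter in $I$, $[-n,n]$ or $[-n,n]^2$. With probability $1-O(1/n)$, the fold averages of $|Y|,|W|$ and $|\eta|$ are at most $n$. On this event, each statistic to which we apply the lemma is Lipschitz in the parameter with constant at most $n^{C}$, and each asserted bound is at least $n^{-C}$. A union bound over a grid of polynomial size thus gives the simultaneous statement. In particular,
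\begin{equation}
\max_{r}\sup_{z\in[-n,n]^2}|\hat\Phi_r(z)-\Phi(z)|\lesssim\varepsilon_n . \label{eq:unif}
\end{equation}
This bound and all random bounds in Section \ref{sec:upper} hold together with probability $1-O(1/n)$, uniformly over $\mP_\infty$.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $2\le N\le n$, let $m$ be Lipschitz on $[N/2,2N]$, and let $\|\cdot\|$ be the essential supremum on that interval. Under Conditions (i) and (ii),
\begin{align}
\sup_x\Big|\int_0^\infty e^{-iax}\Delta_N(a)\psi_X(a)m(a)da\Big|&\lesssim N^{-\beta}\left\{\|m\|+(N\|m\|\|m'\|)^{1/2}\right\}, \label{eq:mult}\\
\int_{N/2}^{2N}|\psi_X(a)|da&\lesssim\ell^{1/2}N^{1/2-\beta}. \label{eq:l1}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be a Schwartz function whose Fourier transform equals one on $[1/2,2]$ and has compact support in $(0,\infty)$. Put $u=gf_X$ and $u_N=u*\{Nk(N\cdot)\}$. All moments of $k$ vanish, so Taylor's theorem gives $\|u_N\|_\infty\lesssim N^{-\beta}$.

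Up to a constant, the integral in (\ref{eq:mult}) is the convolution of $u_N$ with the inverse Fourier transform $\check h$ of $h=\Delta_Nm1_{(0,\infty)}$. The Carlson--Beurling inequality states that $\|\check h\|_1\lesssim(\|h\|_2\|h'\|_2)^{1/2}$. Since $\|h\|_2\lesssim N^{1/2}\|m\|$ and $\|h'\|_2\lesssim N^{1/2}(\|m'\|+\|m\|/N)$, we obtain (\ref{eq:mult}).

Condition (i) implies $|g|\le C_1$. Taking $r$ to be a large multiple of $\ell$, we get
\[
\|u_N\|_1\le2r\|u_N\|_\infty+\|k\|_1\int_{|x|>r/2}|u|+\|u\|_1\int_{|x|>Nr/2}|k|\lesssim\ell N^{-\beta}.
\]
Hence $\|u_N\|_2^2\lesssim\ell N^{-2\beta}$, and (\ref{eq:l1}) follows from Plancherel's theorem and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\textbf{Step 1} (anchors). Write $D=D(\gamma)$, $M=M(\gamma)$ and $T=T(\gamma)$. For all $\gamma$ in the first inequality, and all finite $\gamma$ in the second,
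\begin{equation}
\varepsilon_nM^{D/2}\le\ell^{-3}, \qquad T^{\gamma+\alpha+1/2}\lesssim M^{D/2}. \label{eq:slack}
\end{equation}
The first holds because $D>7$. The second is immediate for $\gamma\le\gamma_*$. For $\gamma>\gamma_*$, we use $\alpha+1\le\ba-1/2$ to get $T^{\gamma+\alpha+1/2}\le M^{\vartheta(\gamma-1/2)+\ba-1/2}=M^{D/2}$. Thus
\begin{equation}
\varepsilon_n\lesssim\ell^{-3}(1+k)^{-\gamma-\alpha} \quad \text{for } k<T. \label{eq:small}
\end{equation}

Let $P\in\mP_\gamma$ with $\gamma$ finite, and let $\gamma'\le\gamma+1/\ell$ be the smallest grid point not below $\gamma$. By (\ref{eq:design}) and Condition (iii), the maximum of $|\Phi(b,\varsigma b)|$ on $[k,k+1]$ is $\gtrsim(1+k)^{-\gamma'-\alpha}$. By (\ref{eq:unif}) and (\ref{eq:small}), $\gamma'$ is admissible, so $\hat\gamma\le\gamma'$. Since $D$ is increasing and Lipschitz, $M(\hat\gamma)\gtrsim n^{1/D(\gamma)}/\ell$. This proves (\ref{eq:width}), which for $\gamma=\infty$ follows from monotonicity alone.

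Now let $P\in\mP_\infty$. We condition on the first fold and write $\gamma$ for $\hat\gamma$. If $\gamma$ is finite, then (\ref{eq:admissible}), (\ref{eq:unif}), (\ref{eq:small}) and Condition (iii) give
\begin{equation}
|\varphi_X(b_k)|\gtrsim(1+k)^{-\gamma}/\ell, \quad k<T. \label{eq:anchor}
\end{equation}
Define
\[
\mathcal E_N=\sup_{x\in I}\Big|\int_0^\infty e^{-iax}\Delta_N(a)\{\hat\psi_N(a)-\psi_X(a)\}da\Big| .
\]
It suffices to prove that
\begin{equation}
\mathcal E_N\lesssim M^{-\beta}(N/M)^{1/4}, \quad N=1,2,4,\dots,M. \label{eq:goal}
\end{equation}
Indeed, $\sum_N\Delta_N=\Lambda(\cdot/M)$ is the Fourier transform of a kernel of infinite order, whose bias is $O(M^{-\beta})$. So (\ref{eq:goal}) gives $\|\hat\mu-gf_X\|_I\lesssim M^{-\beta}$. The same argument with $Y=1$ bounds $\|\hat f_X-f_X\|_I$. Then (\ref{eq:valid}) follows, because $g$ is bounded and $f_X\ge1/C_1$ on $I$.

\textbf{Step 2} (error along the chain). Let $\gamma$ be finite and $E_k=\hat\varphi(b_k)/\varphi_X(b_k)-1$, so that $E_0=0$. We claim that
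\begin{equation}
|E_k-E_l|\lesssim s_{kl}:=\ell\varepsilon_n(1+k)^{\gamma+\alpha}(k-l)^{1/2}, \quad 0\le l<k<T. \label{eq:chain}
\end{equation}
Let $z_{j1},\dots,z_{j4}$ be the points $(b_j,\varsigma b_j)$, $(\varsigma b_j,b_j)$, $(\varsigma b_j,b_{j-1})$ and $(b_{j-1},\varsigma b_j)$, and put $e_{jr}=\hat\Phi_2(z_{jr})/\Phi(z_{jr})-1$. By (\ref{eq:identity}),
\[
1+E_k=\prod_{j=1}^k\frac{(1+e_{j1})(1+e_{j3})}{(1+e_{j2})(1+e_{j4})}.
\]
By (\ref{eq:anchor}) and Condition (iii), $|\Phi(z_{jr})|\gtrsim(1+j)^{-\gamma-\alpha}/\ell$. For each $r$, Lemma \ref{lem:conc}-(ii) gives $|\sum_{l<j\le k}e_{jr}|\lesssim s_{kl}$, and (\ref{eq:unif}) gives $\sum_{l<j\le k}|e_{jr}|^2\lesssim s_{kl}^2$. Also $s_{kl}\lesssim\ell^{-2}$ by (\ref{eq:slack}). The expansion $\log(1+z)=z+O(|z|^2)$ now yields (\ref{eq:chain}).

\textbf{Step 3} (averaged blocks). Whenever $\hat\psi_N=\hat\psi^A$, we have $N^{\ba}\lesssim M^{D/2-\beta-1/2}$. This is trivial for $N=1$, and otherwise follows from $K_N\le1$. In particular $\varepsilon_nN^{\ba}=o(1)$. Write
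\[
\hat\psi^A(a)-\psi_X(a)=\psi_X(a)\left\{\frac{\phi(a,0)}{\hat\Phi_3(0,a)}-1\right\}+\frac{(\hat\Psi_4-\Psi)(a,0)}{\hat\Phi_3(0,a)}.
\]
By (\ref{eq:unif}), the factor in braces is $O(\varepsilon_nN^{\ba})$ on $[0,2N]$. We apply (\ref{eq:l1}) to the first term (or $|\psi_X|\lesssim1$ if $N=1$), and Lemma \ref{lem:conc}-(i) to the second. With (\ref{eq:slack}), this gives
\[
\mathcal E_N\lesssim\ell\varepsilon_nN^{\ba+1/2}\lesssim M^{-\beta}(N/M)^{1/2}.
\]

\textbf{Step 4} (chained blocks). Here $\gamma\le\gamma_*$ and $D/2=\gamma+\alpha+1/2$. For $a\in[0,2N]$ and $k=\lfloor a\rfloor$,
\[
\hat\psi^C(a)-\psi_X(a)=\psi_X(a)m(a)+\frac{1+m(a)}{\phi(a,\varsigma b_k)}(\hat\Psi_4-\Psi)(a,\varsigma b_k),
\]
where
\[
m(a)=\frac{\hat\varphi(\varsigma b_k)}{\varphi_X(\varsigma b_k)}\cdot\frac{\Phi(\varsigma b_k,a)}{\hat\Phi_3(\varsigma b_k,a)}-1 .
\]
Put $s=\ell\varepsilon_nN^{\gamma+\alpha}$. The first ratio in $m$ is $1+E_k$ if $\varsigma=1$, and its conjugate if $\varsigma=-1$. The second is $1+O(s)$ by (\ref{eq:unif}) and (\ref{eq:anchor}). By Step 2, on $[0,2N]$,
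\[
|m(a)|\lesssim sN^{1/2}=o(1), \qquad |m(a)-m(a')|\lesssim s\br{a-a'}^{1/2}.
\]
For $0\le j\le J=\log_2(2N)$, let $m_j$ be the piecewise linear interpolant of $m$ on $2^j\mathbb Z\cap[0,2N]$. Then $|m-m_j|\lesssim s2^{j/2}$ and $|m_j'|\lesssim s2^{-j/2}$. Decompose
\[
m=(m-m_0)+\sum_{j<J}(m_j-m_{j+1})+m_J .
\]
By (\ref{eq:l1}), the first piece contributes $O(\ell^{1/2}sN^{1/2-\beta})$ to $\mathcal E_N$. By (\ref{eq:mult}), each of the other $J+1\lesssim\ell$ pieces contributes $O(sN^{1/2-\beta})$. The term involving $\hat\Psi_4-\Psi$ contributes $O(\varepsilon_nN^{\alpha+1/2})$, by Lemma \ref{lem:conc}-(i) with $t_k=\varsigma b_k$ and $h_k$ supported in $[k,k+1]$. Therefore
\[
\mathcal E_N\lesssim\ell^2\varepsilon_nN^{D/2-\beta}\le M^{-\beta}(N/M)^{D/2-\beta}.
\]

\textbf{Step 5} (pooled blocks). Here $\gamma_*<\gamma<\infty$. Write $K=K_N\ge2$, $d=d_N$ and $L=Nd$. Since $4\ba\gamma-1\ge9\beta$, the definition of $K_N$ and (\ref{eq:slack}) give
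\begin{equation}
\ell^2\varepsilon_n^2N^{2\ba-1}K^{2\gamma-1}\le\ell^2\varepsilon_n^2M^D(N/M)^{4\ba\gamma-1}\le d^3. \label{eq:d}
\end{equation}
Also $K/N\le M^{(\beta+1)/\gamma_*-1}=o(1)$. So $N$ is large, and Condition (iv) applies at $(a,b_k)$ for all $a\in[N/4,3N]$ and $k<K$. On this interval, $H(a)=K^{-1}\sum_{k<K}\phi(a,b_k)$ therefore satisfies
\[
|H(a)|\ge|\phi(a,0)|/2\gtrsim N^{-\ba}, \qquad |H'(a)|\lesssim N^{-\ba-1}.
\]
By Step 2, (\ref{eq:d}) and $K^{\alpha+1}\le N^{\ba-1/2}$, we have $\max_{k<K}|E_k|\lesssim d^{3/2}$.

By the symmetry of $\phi$,
\[
\hat H=\frac1K\sum_{k<K}\frac{\phi(\cdot,b_k)*V_L}{1+E_k}+\xi, \qquad \xi(a)=\frac1K\sum_{k<K}\int\frac{V_L(a-t)}{\hat\varphi(b_k)}(\hat\Phi_3-\Phi)(b_k,t)dt .
\]
On $[N/2,2N]$, the first term differs from $H$ by $O(dN^{-\ba})$ and has derivative $O(N^{-\ba-1})$. Lemma \ref{lem:conc}-(i), (\ref{eq:anchor}) and (\ref{eq:d}) give
\[
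|\xi|\lesssim\ell\varepsilon_nK^{\gamma-1/2}L^{-1/2}\le dN^{-\ba}, \qquad |\xi'|\lesssim\ell\varepsilon_nK^{\gamma-1/2}L^{-3/2}\le N^{-\ba-1}.
\]
Hence $m=H/\hat H-1$ satisfies $|m|\lesssim d$ and $|m'|\lesssim1/N$ on $[N/2,2N]$. Finally,
\[
\hat\psi^P_{K,L}(a)-\psi_X(a)=\psi_X(a)m(a)+\frac{1}{K\hat H(a)}\sum_{k<K}(\hat\Psi_4-\Psi)(a,b_k).
\]
We apply (\ref{eq:mult}) and Lemma \ref{lem:conc}-(i), and use $K\ge M^\vartheta(N/M)^{2\ba}/2$, to obtain
\[
\mathcal E_N\lesssim N^{-\beta}d^{1/2}+\varepsilon_nN^{\ba+1/2}K^{-1/2}\lesssim M^{-\beta}\left\{(N/M)^{\beta/2}+(N/M)^{1/2}\right\}.
\]
Steps 3--5 establish (\ref{eq:goal}) in every case. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:average}}

The estimator $\hat g_\infty$ involves only Step 3 above, which uses Condition (iii) only at $b=0$. This proves the last assertion of Theorem \ref{thm:average}.

For the lower bounds we construct two laws $P_0$ and $P_1$. Put $\lambda=1/40$ for Theorem \ref{thm:lower}. For Theorem \ref{thm:average}, put $\lambda=-1$ and $\gamma=\infty$. Let $A\ge1$ be a large constant, and set
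\[
N=An^{1/D(\gamma)},\ B=N^\vartheta \quad (\gamma<\infty); \qquad B=4\sqrt{\ell},\ N=A(nB)^{1/D(\infty)} \quad (\gamma=\infty).
\]
Then $B\to\infty$ and $B\le N$. The constants in $\lesssim$ may now depend on $\gamma$ and $\sigma$, but not on $A$ or $C_1$. In Theorem \ref{thm:lower} we take $\sigma=1$.

\textbf{Step 1} (multipliers). Let $\chi_t=1-\Lambda(\cdot/t)$ and $\chi=\chi_B-\chi_N$. The function $\chi$ is supported in $\{B\le|a|\le2N\}$. Define
\[
R(a,b)=\chi_N(a)\chi_N(b)+\chi_{3N}(a)\chi(b)+\chi(a)\chi_{3N}(b).
\]
Let $\rho=\chi_N^2$ if $\gamma<\infty$, and $\rho=0$ if $\gamma=\infty$. The function $R$ is real, even and symmetric, with $|R|\le3$ and $|\partial_aR|\lesssim\br{a}^{-1}$. Furthermore,
\begin{equation}
R(a,b)=0 \ \text{ if } |a|\wedge|b|\le B, \qquad 1-R(a,b)=\Lambda(b/B) \ \text{ if } |a|\ge6N. \label{eq:R}
\end{equation}
Each $\chi_t$ is the Fourier transform of a point mass at zero minus a Schwartz kernel of scale $1/t$. So $R$ and $\rho$ are Fourier transforms of real signed measures $\nu$ with $\int|x|^{1/2}d|\nu|\lesssim B^{-1/2}$.

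We damp these measures so that they have light tails. If $F$ is the Fourier transform of $\nu$, let $F^\circ$ be that of $e^{-|x|^2/2}\nu(dx)$. Then $F^\circ(z)=\Ep[F(z-G)]$ for real $z$, where $G$ is standard normal. A complex shift by $iy$ multiplies the modulus of the normal density by $e^{|y|^2/2}$, so
\begin{equation}
|F^\circ(z+iy)|^2\le e^{|y|^2}\Ep|F(z-G)|^2 . \label{eq:damp}
\end{equation}
Put $\tilde R=R^\circ-R^\circ(0)$ and $\tilde\rho=\rho^\circ-\rho^\circ(0)$. By (\ref{eq:R}) and the definition of $\rho$,
\begin{equation}
\sup_a|R^\circ(a,0)|+|\rho^\circ(0)|\lesssim e^{-B^2/2}. \label{eq:leak}
\end{equation}
Thus $|\tilde R|\le4$, $|\tilde\rho|\le4$ and $|\partial_a\tilde R|\lesssim\br{a}^{-1}$.

\textbf{Step 2} (the two laws). The density $q_s(x)$ is proportional to $|x|^{(s-1)/2}$ times the modified Bessel function of the second kind of order $(s-1)/2$ at $|x|$. For $s>3/2$ it is H\"older continuous of order $1/2$, is of exact order $\br{x}^{s/2-1}e^{-|x|}$, and satisfies $|q_s'|\lesssim q_s$ outside $[-1,1]$. Hence
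\begin{equation}
|q_s(x-y)-q_s(x)|\lesssim|y|^{1/2}e^{2|y|}q_s(x). \label{eq:q}
\end{equation}
Under $P_*$, the pair $(U,\eta)$ has density $q_*(u,v)=2q_{\alpha_1}(u+v)q_{\alpha_2}(u-v)$ and characteristic function
\[
\phi_*(a,b)=\{1+(a+b)^2/4\}^{-\alpha_1/2}\{1+(a-b)^2/4\}^{-\alpha_2/2}.
\]
Let $f_0(x)=2q_\gamma(2x)$ if $\gamma<\infty$, and let $f_0$ be the $N(0,\sigma^2)$ density otherwise. Denote its characteristic function by $\varphi_0$. Choose a real Schwartz function $\kappa$ with $\kappa(0)=1$ and Fourier transform supported in $\{7\le|a|\le8\}$. Let $Z$ be the Fourier transform of $N^{-\beta}\kappa(N\cdot)$. Then $Z^\circ$ is the Fourier transform of $\zeta(x)=N^{-\beta}\kappa(Nx)e^{-x^2/2}$. Define
\[
\begin{array}{c|ccc}
 & \varphi_X & gf_X & \phi\\ \hline
P_0 & \varphi_0 & \zeta & \phi_*(1+\lambda\tilde R)\\
P_1 & \varphi_0(1+\lambda\tilde\rho) & (1+\lambda)\zeta & \phi_*
\end{array}
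\]
and write $f_j,g_j$ for the design density and the regression function under $P_j$. Given $X$ and the errors, let $Y$ have density $1+\sqrt{\pi/2}\,g_j(X)\,\mathrm{sign}(y)$ with respect to $N(0,1)$. Its mean is $g_j(X)$. For Theorem \ref{thm:average}, we have $P_1=P_*$.

We check that these are probability laws. If $\nu$ is the measure associated with $R$, then $\phi_*\tilde R$ is the Fourier transform of
\[
x\mapsto\int\{q_*(x-x')-q_*(x)\}e^{-|x'|^2/2}\nu(dx').
\]
This function integrates to zero and, by (\ref{eq:q}), is $O(B^{-1/2})q_*$. So $P_0$ has an error density equal to $(1+o(1))q_*$ uniformly. It is exchangeable because $\tilde R$ is symmetric. In the same way, $f_1$ is a density equal to $(1+o(1))f_0$. Also $\|g_j\|_\R\lesssim N^{-\beta}$, so the conditional density of $Y$ is positive. Since $\lambda\neq0$,
\begin{equation}
|g_1(0)-g_0(0)|\gtrsim N^{-\beta}. \label{eq:sep}
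\end{equation}

Now take $C_1$ large. Condition (i) is clear. Condition (ii) holds because the Fourier transforms of $f_j$ and $\zeta$, multiplied by $\br{a}^\beta$, have bounded $L^1$ norms. Here we use $\gamma>\beta+1$. The derivative bound in (iv) follows from $|\partial_a\tilde R|\lesssim\br{a}^{-1}$.

If $\lambda=1/40$, then $1+\lambda\tilde R$ and $1+\lambda\tilde\rho$ lie in $[0.9,1.1]$. So does $\phi_*(a,b)/\phi_*(a,0)$ for $|b|\le|a|/C_1$. Conditions (iii) and (iv) follow, as does (\ref{eq:design}) for finite $\gamma$. Thus $P_0,P_1\in\mP_\gamma$. If $\lambda=-1$, then (\ref{eq:leak}) gives Condition (iii) at $b=0$, so $P_0,P_1\in\mP_{\mathrm{av}}$.

\textbf{Step 3} (the divergence). Let $p_j$ and $\mu_j$ be the functions on $\R^2$ whose Fourier transforms are $\Phi$ and $\Psi$ under $P_j$. With respect to the product of $N(0,1)$ and Lebesgue measure, $(Y,W,\eta)$ has density $p_j+\sqrt{\pi/2}\,\mathrm{sign}(y)\mu_j\ge p_j/2$. The tails of $q_s$ give $p_1(w,v)\gtrsim e^{-3(|w|\vee|v|)}$. So the chi-squared divergence $\mathcal X$ of $P_0$ from $P_1$, for one observation, satisfies
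\[
\mathcal X\lesssim\iint\left\{(p_0-p_1)^2+(\mu_0-\mu_1)^2\right\}(\cosh3w+\cosh3v)\,dw\,dv .
\]
The Fourier transforms of $p_0-p_1$ and $\mu_0-\mu_1$ are
\[
\lambda\varphi_0(a)\phi_*(a,b)\{\tilde R(a,b)-\tilde\rho(a)\} \quad \text{and} \quad \lambda Z^\circ(a)\phi_*(a,b)\{\tilde R(a,b)-1\}.
\]
All the measures involved have exponential moments of order $3/2$ in each coordinate. By Plancherel's theorem, it therefore suffices to bound the squared $L^2$ norms of these two transforms along $z+iy$, for $y\in\{(\pm3/2,0),(0,\pm3/2)\}$. There $|\phi_*(z+iy)|\lesssim\omega(z)$. By (\ref{eq:leak}), replacing $\tilde R,\tilde\rho$ by $R^\circ,\rho^\circ$ costs a constant factor and an additive term $O(e^{-B^2})$. Call the resulting squared norms $\mathcal X_\Phi$ and $\mathcal X_\Psi$.

Let $G=(G_1,G_2)$ and $G_0$ be independent and standard normal. By (\ref{eq:damp}) and (\ref{eq:omega}),
\[
\mathcal X_\Psi\lesssim\Ep\left[\br{G}^{2\ba}\iint|Z(a+G_1-G_0)|^2\{1-R(a,b)\}^2\omega^2(a,b)da\,db\right].
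\]
If $|G_1-G_0|\le N$, then (\ref{eq:R}) shows that the integrand vanishes unless $|a|\ge6N$ and $|b|\le2B$. On that set $\omega\lesssim N^{-\ba}$. The complementary event contributes $O(e^{-cN^2})$. Since $\|Z\|_2^2\lesssim N^{-2\beta-1}$, we obtain
\begin{equation}
\mathcal X_\Psi\lesssim BN^{-2\beta-2\ba-1}. \label{eq:Psi}
\end{equation}

Suppose that $\gamma<\infty$. Then $|\varphi_0(a+iy_1)|\lesssim\br{a}^{-\gamma}$, and the same argument gives
\[
\mathcal X_\Phi\lesssim\iint\br{a}^{-2\gamma}\{R(a,b)-\rho(a)\}^2\omega^2(a,b)da\,db,
\]
where
\[
R(a,b)-\rho(a)=\chi_N(a)\{\chi_N(b)-\chi_N(a)\}+\chi_{3N}(a)\chi(b)+\chi(a)\chi_{3N}(b).
\]
Put $t=|a|-|b|$. The first summand vanishes for $|a|\le N$ and is $O(|t|/N)$, while $\omega\le\br{a}^{-\alpha}\br{t}^{-\alpha}$. Because $\alpha>3/2$, its contribution is
\[
\lesssim N^{-2}\int_N^\infty a^{-2\gamma-2\alpha}da\int t^2\br{t}^{-2\alpha}dt\lesssim N^{-2\gamma-2\alpha-1}.
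\]
On the supports of the other two summands, one of $|a|,|b|$ is at least $3N$ and the other lies in $[B,2N]$. There $\omega\lesssim(|a|\vee|b|)^{-\ba}$. Since $B\le N$ and $B^{\gamma}=N^{\beta+1}$, their contribution is
\[
\lesssim N^{2-2\gamma-2\ba}+B^{1-2\gamma}N^{1-2\ba}\lesssim BN^{-2\beta-2\ba-1}.
\]
Together with (\ref{eq:Psi}), this gives $\mathcal X\lesssim N^{-D(\gamma)}$.

Suppose that $\gamma=\infty$. Then $|\varphi_0(a+iy_1)|^2\lesssim e^{-a^2}$. By (\ref{eq:damp}) and (\ref{eq:R}), $|R^\circ(z+iy)|^2$ is bounded, and is $O(e^{-B^2/8})$ for $|a|\le B/2$. As $\omega^2$ is integrable, $\mathcal X_\Phi\lesssim e^{-B^2/8}=n^{-2}$. In both cases we conclude that
\[
n\mathcal X\lesssim A^{-D(\gamma)}+o(1).
\]

\textbf{Step 4} (testing). The total variation distance between the laws of the two samples is at most $\{(1+\mathcal X)^n-1\}^{1/2}$. For $A$ large, this is eventually below $\delta$. Under one of the two laws, any estimator therefore errs by at least $|g_1(0)-g_0(0)|/2$ with probability at least $(1-\delta)/2$.

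If $\mC$ is honest at level $1-\tau$ over a class containing both laws, then $\mC(0)$ contains both $g_0(0)$ and $g_1(0)$ with $P_1$-probability at least $1-2\tau-\delta-o(1)$. The errors are independent under $P_1$, and $N^{-\beta}$ is a constant multiple of $r_n(\gamma)$. Both theorems now follow from (\ref{eq:sep}). \qed

\end{document}
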